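\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\K}{\mathcal K}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\TB}{T_{\mathrm{Ber}}}
\newcommand{\TI}{T_{\mathrm{iid}}}
\newcommand{\Jmin}{J_{\min}}

\begin{document}

\title{The Critical Window of Nonadaptive Group Testing\\ with Bernoulli and I.I.D.\ Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonadaptive group testing with $k=\Theta(n^\theta)$ defectives among $n$ items. By results of Scarlett and Cevher and of Aldridge, the number of Bernoulli tests needed to find the defective set is known to within $o(k\ln n)$. We determine it to within $o(k)$, for every $\theta\in(0,1)$ and every target error probability. For $\theta>1/3$ this resolves the whole transition from failure to success. For $1/3<\theta\le1/2$ it reveals an extra term of order $k\ln\ln k$, caused by items that are the only defective in exactly one test. Our converse also applies far beyond Bernoulli designs: for $\theta\ne1/2$, drawing the pools independently from any distribution whatsoever saves at most $o(k)$ tests. Finally, we find the exact exponent of the error probability below capacity, and that of the success probability between capacity and the counting bound.
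\end{abstract}

\section{Main result}

Among $n$ items, a uniformly random set $\K$ of known size $k$ is defective. We choose $T$ pools of items in advance, learn for each pool whether it contains a defective, and must then recover $\K$ exactly. Throughout, $k=\Theta(n^\theta)$ for a fixed $\theta\in(0,1)$.

In a \emph{Bernoulli design}, the events that a given item is in a given pool are independent and have a common probability $p$. More generally, in an \emph{i.i.d.\ design} the pools are drawn independently from a distribution $Q$ on subsets of the items. The distribution $Q$ is arbitrary: it may fix the pool size, mix different sizes, favour some items, or be supported on a combinatorial construction. Write $\TB(\epsilon)$ for the least number of tests with which some Bernoulli design and some detection algorithm have error probability at most $\epsilon$. Define $\TI(\epsilon)\le\TB(\epsilon)$ in the same way for i.i.d.\ designs.

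Let $h$ be the binary entropy in bits, and put
\begin{equation}\label{Fdef}
 F(u)=\min_{\nu>0}\max\left\{\frac{1}{\nu\ee^{-\nu}}\,ku,\ \frac{1}{h(\ee^{-\nu})}\log_2\binom nk\right\}.
\end{equation}
The known threshold for Bernoulli testing is $T^*=F(\ln k)$. Scarlett and Cevher \cite{sc} showed that $(1+\delta)T^*$ tests allow a vanishing error probability, and Aldridge \cite[Theorem 1]{ald} showed that $(1-\delta)T^*$ tests do not. We sharpen both statements, and extend the second to all i.i.d.\ designs.

\begin{theorem}\label{main}
Fix $\theta\in(0,1)$ and $\epsilon\in(0,1)$. Let $\lambda=-\ln(1-\epsilon)$ and
\begin{equation}\label{udef}
 u=\begin{cases}
 \ln k+\ln\ln k-\ln\lambda & \text{if }\theta<1/2,\\
 \frac12\big(\ln n+\ln\ln k-\ln(2\lambda)\big) & \text{if }\theta=1/2,\\
 \ln k-\ln\lambda & \text{if }\theta>1/2.
 \end{cases}
\end{equation}
Then
\[ \TB(\epsilon)=F(u)+o(k). \]
If $\theta\neq1/2$, then also $\TI(\epsilon)=F(u)+o(k)$. If $\theta=1/2$, then $\TI(\epsilon)=F(u)+O(k\ln\ln k)$.
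\end{theorem}

The formula is simplest when $\theta>\theta^*=1/(1+h(\ee^{-1})\,\ee\ln2)\approx0.359$. The minimum in \eqref{Fdef} is then at $\nu=1$, and both $\TB(\epsilon)$ and $\TI(\epsilon)$ equal
\begin{align*}
 &\ee k\ln k+\ee k\ln\ln k-\ee k\ln\ln\tfrac1{1-\epsilon}+o(k) &&\text{for }\theta^*<\theta<1/2,\\
 &\ee k\ln k-\ee k\ln\ln\tfrac1{1-\epsilon}+o(k) &&\text{for }\theta>1/2.
\end{align*}
So there is a change of behaviour at $\theta=1/2$ that cannot be seen in $T^*$. For $\theta\le1/3$, both quantities equal $\log_2\binom nk+o(k)$. Corollary \ref{expand} gives an expansion valid for all $\theta$.

One can instead fix the rate $R=\log_2\binom nk/T$ and ask how quickly the error probability approaches $0$ or $1$. The threshold $T^*$ corresponds to the capacity \cite[Theorem 2]{ald}
\[ C(\theta)=\max_{\nu>0}\min\left\{\frac{\nu\ee^{-\nu}}{\ln2}\,\frac{1-\theta}\theta,\ h(\ee^{-\nu})\right\}. \]
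For $0<R<1$, let
\begin{equation}\label{sigma}
 \sigma=\frac{1-\theta}{R\ln2}\,\max\big\{\nu\ee^{-\nu}:h(\ee^{-\nu})\ge R\big\}.
\end{equation}
Comparing the two definitions shows that $\sigma>\theta$ if $R<C(\theta)$, and $\sigma<\theta$ if $R>C(\theta)$.

\begin{theorem}\label{exponents}
Fix $R\in(0,1)$, and let $\epsilon_n$ be the least error probability of a Bernoulli design with $T=\lceil R^{-1}\log_2\binom nk\rceil$ tests.
\begin{enumerate}
\item If $R<C(\theta)$, then $\epsilon_n=n^{-\max\{\sigma-\theta,\ 2\sigma-\theta-1\}+o(1)}$.
\item If $R>C(\theta)$, then $1-\epsilon_n=\exp\big(-n^{\theta-\sigma+o(1)}\big)$.
\end{enumerate}
\end{theorem}

The closest earlier results are those of \cite{sc,ald}, together with the bounds of Aldridge, Baldassini and Johnson \cite{abj} on particular algorithms. Several other thresholds have been found since. Johnson, Aldridge and Scarlett \cite{jas} showed that designs with near-constant tests per item can beat $C(\theta)$. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{cghl1,cghl2} proved that these designs achieve the rate $\min\{1,\frac{1-\theta}\theta\ln2\}$, and that no nonadaptive design does better. Chen and Scarlett \cite{chen} found the Bernoulli threshold under symmetric noise. The converses in \cite{cghl1,cghl2,chen} are strong ones, and \cite{cghl1} remarks that its methods adapt to Bernoulli designs, so we do not claim the first-order strong converse for Bernoulli testing as new. All of these thresholds are determined up to a factor $1+o(1)$. Finite-size results include counting-type converses \cite{bja,johnson} and approximations for the suboptimal COMP algorithm \cite{ydj}. To our knowledge, the lower-order terms in Theorem \ref{main}, the converse for general i.i.d.\ designs (even to first order), and the matching exponents in Theorem \ref{exponents} have not appeared before.

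The proof of Theorem \ref{main} has four parts:
\begin{enumerate}
\item Counting bounds that hold for every design (Subsection \ref{counting});
\item A converse for i.i.d.\ designs, by reduction to coupon collecting (Subsection \ref{converse});
\item First-moment bounds on incorrect satisfying sets, accurate to $o(k)$ tests (Subsections \ref{distant} and \ref{nearby});
\item A description of all the satisfying sets of size $k$ when $\theta=1/2$ (Subsection \ref{half}).
\end{enumerate}
The same tools give Theorem \ref{exponents} (Subsection \ref{expproof}). In Section \ref{corrs} we draw the following consequences:
\begin{itemize}
\item For $\theta>1/3$, the transition takes place over $\Theta(k)$ tests and has a Gumbel profile.
\item The capacity of i.i.d.\ testing is $C(\theta)$ for every $\theta$. Hence, for $\theta>1/3$, no i.i.d.\ design has the optimal nonadaptive rate.
\item With Bernoulli tests, the SSS algorithm is optimal to within $o(k)$ tests for all $\theta$, as is the DD algorithm for $\theta>1/2$.
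\end{itemize}

\section{Notation and private tests}

This section sets up notation and records the coupon collector estimate that is the source of \eqref{udef}.

\subsection{Group testing notation}

A detection algorithm sees $k$, the pools, and the vector of outcomes. A set of items is \emph{satisfying} if it would produce the observed outcomes. Let $Z\ge1$ be the number of satisfying sets of size $k$. These sets are equally likely given the observations, so the best possible success probability is $\EE(1/Z)$. Unless an algorithm is named, `success probability' means this quantity. It cannot decrease when tests are added.

We write $f\simeq g$ for $f=(1+o(1))g$. The symbol $\zeta$ stands for any quantity that is at most $\exp(-k^{1-o(1)})$. Implied constants may depend on fixed parameters, but never on $Q$, and $n$ is always taken sufficiently large. Put
\[ H(\pi)=h(\pi)\ln2,\qquad \phi(\pi)=\pi\ln\frac1\pi,\qquad L=\ln\binom nk=k\ln\frac{\ee n}k-o(k). \]
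Both $H$ and $\phi$ are concave on $[0,1]$. Substituting $\pi=\ee^{-\nu}$ gives
\[ F(v)=\min_{0<\pi<1}\max\{kv/\phi(\pi),\ L/H(\pi)\}. \]
The minimum is attained in $[1/\ee,1/2]$, since $H$ and $\phi$ both increase to the left of this interval and both decrease to its right.

Let $M$ be the number of negative tests. An \emph{intruder} is a nondefective item that is in no negative test. To condition on the \emph{defective rows} is to condition on $\K$ and on which tests contain each defective.

For a Bernoulli$(p)$ design we write
\[ q=1-p,\qquad \pi=q^k,\qquad r=pq^{k-1},\qquad s=Tr,\qquad m=k\ee^{-s}. \]
Then $M\sim\Bin(T,\pi)$. If $T=O(k\ln n)$, Hoeffding's inequality shows that, except with probability $\zeta$,
\begin{equation}\label{Mtyp}
 |M-T\pi|\le k/\ln n.
\end{equation}
If in addition $\pi$ is bounded away from $0$ and $1$, then $q=\pi^{1/k}$ gives
\begin{equation}\label{sest}
 s=T\phi(\pi)/k+o(1),\qquad\text{and}\qquad q^M\simeq\ee^{-s}\ \text{ when \eqref{Mtyp} holds.}
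\end{equation}
Given the defective rows, each nondefective is an intruder independently with probability $q^M$.

\subsection{Private tests}

A test is \emph{private} to $i\in\K$ if $i$ is the only defective in it. Let $J_i$ be the number of tests private to $i$. Put $\Jmin=\min_{i\in\K}J_i$, and $J_A=\sum_{i\in A}J_i$ for $A\subseteq\K$. For a Bernoulli design, $J_A\sim\Bin(T,|A|r)$.

In any i.i.d.\ design, given $\K$, the $J_i$ are the counts in a coupon collector problem. We use the following standard Poissonisation estimate, in which $f_j(x)=\PP(\Po(x)\le j)$.

\begin{lemma}\label{coupon}
Let $T=\Theta(k\ln n)$ and $T^\pm=T\pm k/\ln n$. Suppose each of $T$ independent trials yields at most one coupon, which is of type $i\in\{1,\dots,d\}$ with probability $r_i$. Let $\bar r=d^{-1}\sum_ir_i$, and let $E$ be the event that every type occurs more than $j$ times. Then
\[ \PP(E)\le\big(1-f_j(T^+\bar r)\big)^d+\zeta. \]
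If the $r_i$ are all equal, then also $\PP(E)\ge\big(1-f_j(T^-\bar r)\big)^d-\zeta$.
\end{lemma}

\begin{IEEEproof}
With $\Po(T^\pm)$ trials the counts are independent, and $E$ has probability $\prod_i(1-f_j(T^\pm r_i))$. The probability of $E$ increases with the number of trials. By Chernoff's bound, $\PP(\Po(T^+)<T)$ and $\PP(\Po(T^-)>T)$ are $\exp(-\Omega(k/\ln^3n))$. Finally, $1-f_j$ is log-concave, being the distribution function of the log-concave density $x^j\ee^{-x}/j!$. So replacing every $r_i$ by $\bar r$ can only increase the product.
\end{IEEEproof}

For a Bernoulli design, $r\le1/k$ and so $T^\pm r=s+o(1)$. For $j\in\{0,1\}$, put $v_j=\ln k+j\ln\ln k-\ln\lambda$. Then, for every constant $x$,
\begin{equation}\label{gumbel}
 kf_j\big(v_j+x+o(1)\big)\to\lambda\ee^{-x}.
\end{equation}
This is the scaling found by Erd\H os and R\'enyi \cite{er} for collecting $j+1$ copies of each coupon. In Theorem \ref{main}, $u=v_1$ for $\theta<1/2$ and $u=v_0$ for $\theta>1/2$.

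\section{Proof of main result}

\subsection{Outline of proof}\label{outline}

The converses in \cite{abj,ald} rest on the event $\Jmin=0$. However, one private test need not be enough to identify a defective. When $s\simeq\ln k$ there are roughly $n/k$ intruders, and roughly $n/k^2$ of them lie in any given positive test. For $\theta<1/2$, a defective with a single private test can therefore be exchanged for many other items. We show that, near the threshold, success essentially coincides with the event $\Jmin\ge2$ when $1/3<\theta<1/2$, and with the event $\Jmin\ge1$ when $\theta>1/2$.

We use the definition of $F$ as follows. Let $v=\Theta(\ln n)$ and fix $\delta>0$. Since $F(v)$, $L$ and $kv$ are all $\Theta(k\ln n)$, there is a constant $c>0$ with $c\le\delta\min\{L,kv\}/F(v)$. If $T\le F(v)-\delta k$, then every $\pi\in[0,1]$ satisfies
\begin{equation}\label{below}
 TH(\pi)\le L-ck\qquad\text{or}\qquad T\phi(\pi)\le k(v-c).
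\end{equation}
If $T\ge F(v)+\delta k$, then the minimising $\pi\in[1/\ee,1/2]$ satisfies
\begin{equation}\label{above}
 TH(\pi)\ge L+ck\qquad\text{and}\qquad T\phi(\pi)\ge k(v+c).
\end{equation}

Note that $1-\epsilon=\ee^{-\lambda}$. For $\theta\ne1/2$, Lemmas \ref{convlem} and \ref{achlem} below give
\[ F(u)-\delta k\le\TI(\epsilon)\le\TB(\epsilon)\le F(u)+\delta k+1 \]
for every $\delta>0$ and all large $n$. For $\theta=1/2$, Lemma \ref{halflem} gives $\TB(\epsilon)=F(u)+o(k)$, and Lemma \ref{convlem} with $j=0$ gives $\TI(\epsilon)\ge F(v_0)-o(k)=F(u)-O(k\ln\ln k)$. Theorem \ref{main} thus follows from these three lemmas.

\subsection{Counting bounds}\label{counting}

Part 1 of the next lemma is the typicality argument of \cite{ald}, which builds on \cite{bja}. Part 2 is similar in spirit to the counting of `own subsets' in cover-free families \cite{eff}. It lets us use a defective with few private tests without having to find an item to replace it.

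\begin{lemma}\label{count}
For every nonadaptive design and detection algorithm, the following hold.
\begin{enumerate}
\item For $\pi\in[0,1]$ and $0\le\xi\le1/2$,
\[ \PP(\text{success and }|M/T-\pi|\le\xi)\le(T+1)\exp\big(TH(\pi)+TH(\xi)-L\big). \]
\item For integers $j\ge0$, \ $\PP(\text{success and }\Jmin\le j)\le(T+1)^jk/(n-k)$.
\item For integers $0\le a\le k$, \ $\PP(\text{success and some set of size $k-a$ is satisfying})\le\big(k/(n-k)\big)^a$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Fix the pools and any randomness in the algorithm. Each outcome vector is decoded correctly for at most one defective set. So, for any collection $\mathcal Y$ of outcome vectors, the probability of succeeding with an outcome in $\mathcal Y$ is at most $|\mathcal Y|/\binom nk$.

For part 1, use $\binom TM\le\ee^{TH(M/T)}$ and $H(M/T)\le H(\pi)+H(\xi)$. In part 2, the outcome vector is that of a set of size $k-1$ with at most $j$ tests changed to positive, so there are at most $\binom n{k-1}(T+1)^j$ possibilities. In part 3 there are at most $\binom n{k-a}$ possibilities. Both bounds now follow from $\binom n{k-a}/\binom nk\le(k/(n-k))^a$.
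\end{IEEEproof}

\subsection{Converse for i.i.d.\ designs}\label{converse}

\begin{lemma}\label{convlem}
Let $j\in\{0,1\}$ satisfy $(j+1)\theta<1$, and let $\delta>0$. There is $c>0$ such that every i.i.d.\ design with $T\le F(v_j)-\delta k$ tests has success probability at most $\exp(-\lambda\ee^c)+o(1)$, uniformly in $Q$.
\end{lemma}

For general $Q$, the probability of a negative test can depend strongly on $\K$. We remove this dependence by discarding very large pools and very frequently tested items, a step also taken in \cite{cghl2,bsp}. Here it must be done at a cost of only $o(k)$ in $L$.

\begin{IEEEproof}
We may assume $T=\lfloor F(v_j)-\delta k\rfloor$. Take $c$ as in \eqref{below}.

\emph{Step 1: trimming.} Call a pool \emph{large} if it has more than $(n/k)\ln^2n$ items. A large pool is negative with probability at most $\exp(-\ln^2n)$. Hence, with probability $1-o(1)$, all the large pools drawn are positive.

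Let $w=(\ln^5n)/k$, and call item $i$ \emph{heavy} if $Q(\{S:i\in S,\ S\text{ not large}\})>w$. These probabilities sum over $i$ to at most $(n/k)\ln^2n$, so at most $n/\ln^3n$ items are heavy. By Markov's inequality, with probability $1-o(1)$ at most $k/\ln^2n$ defectives are heavy.

To \emph{trim} a pool, replace it by the empty set if it is large, and otherwise delete its heavy items. Suppose an algorithm is given the original pools, the heavy defectives, and the outcomes of the trimmed pools. By treating the large pools as positive, it can reconstruct the original outcomes with probability $1-o(1)$. Given the heavy defectives, the remaining defectives form a uniform $k'$-subset $\K'$ of the $n'$ non-heavy items. The posterior of $\K'$ depends only on the trimmed pools and their outcomes.

It therefore suffices to prove the bound for the trimmed i.i.d.\ design, with pool distribution $Q'$ say, uniformly over
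\[ n-n/\ln^3n\le n'\le n,\qquad k-k/\ln^2n\le k'\le k. \]
In this range, $\ln\binom{n'}{k'}=k'\ln(\ee n'/k')-o(k)=L-o(k)$. For the rest of the proof, $M$ and $\Jmin$ refer to the trimmed problem.

\emph{Step 2: concentration.} For $t\in\{0,1\}$, let $\rho_t(\K')=Q'(\{S:|S\cap\K'|=t\})$, and put $\bar\pi=\EE\rho_0(\K')$. Exchanging one item of $\K'$ changes $\rho_t$ by at most $2w$. Reveal the items of $\K'$ one at a time, in random order. The continuations after two possible values of the next item can be coupled by transposing those values, so the Doob martingale of $\rho_t$ has increments bounded by $2w$. Thus $\operatorname{Var}\rho_t\le4kw^2=4(\ln^{10}n)/k$. Also $M\sim\Bin(T,\rho_0(\K'))$ given $\K'$. By Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{conc}
 |M/T-\bar\pi|\le2k^{-1/3}\qquad\text{and}\qquad\rho_1(\K')\le\EE\rho_1(\K')+k^{-1/3}.
\end{equation}

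A fixed pool of size $a\le(n/k)\ln^2n$ misses $\K'$ with probability $P_0=\binom{n'-a}{k'}/\binom{n'}{k'}\le\ee^{-k'a/n'}$. It meets $\K'$ exactly once with probability
\[ P_0\,\frac{k'a}{n'-a-k'+1}\le\phi(P_0)\,\frac{n'}{n'-a-k'}=\big(1+O(n^{-\Omega(1)})\big)\phi(P_0). \]
Averaging over the pool and using the concavity of $\phi$, we get
\begin{equation}\label{jensen}
 \EE\rho_1(\K')\le\phi(\bar\pi)+n^{-\Omega(1)}.
\end{equation}

\emph{Step 3: the two cases.} Apply \eqref{below} to $\bar\pi$. Suppose first that $TH(\bar\pi)\le L-ck$. Since $TH(2k^{-1/3})=o(k)$, part 1 of Lemma \ref{count} and \eqref{conc} show that the success probability is $o(1)$.

Otherwise $T\phi(\bar\pi)\le k(v_j-c)$. Condition on a set $\K'$ obeying the second inequality of \eqref{conc}. The private tests are coupons of $k'$ types, with $\bar r=\rho_1(\K')/k'$. Both $T^+/T$ and $k/k'$ are $1+O(1/\ln^2n)$, so \eqref{jensen} gives $T^+\bar r\le v_j-c+o(1)$. By Lemma \ref{coupon} and \eqref{gumbel}, after averaging over $\K'$,
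\[ \PP(\Jmin>j)\le\exp(-\lambda\ee^c)+o(1). \]
By part 2 of Lemma \ref{count}, the probability of succeeding with $\Jmin\le j$ is at most $n^{(j+1)\theta-1+o(1)}=o(1)$. Adding these two bounds proves the lemma.
\end{IEEEproof}

\subsection{Distant rivals}\label{distant}

In this subsection and the next, the design is Bernoulli with $T=\Theta(k\ln n)$ and $\pi\in[1/3,1/2]$. In particular, $p=\Theta(1/k)$, $p\le2/k$ and $s=\Theta(\ln n)$.

A \emph{rival at distance $\ell\ge1$} is a satisfying set $(\K\setminus A)\cup B$, where $A\subseteq\K$, $B\cap\K=\emptyset$ and $|A|=|B|=\ell$. Let $U_A\ge J_A$ be the number of positive tests all of whose defectives lie in $A$. The pair $(A,B)$ gives a rival exactly when $B$ meets all these tests and misses all the negative tests. Given the defective rows, this has probability
\begin{equation}\label{rival}
 q^{\ell M}(1-q^\ell)^{U_A}\le q^{\ell M}(\ell p)^{J_A}.
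\end{equation}
Sorting rivals by distance is standard \cite{as,sc}, and private tests are used to exclude nearby rivals in \cite{cghl1}. The function $I$ below is the conditional mutual information that appears in \cite{sc}. What is new in the next lemma is that a margin of order $k$, rather than $k\ln n$, is enough.

\begin{lemma}\label{farlem}
Suppose $TH(\pi)\ge L+ck$ for a constant $c>0$. Fix $\gamma>0$, and let $\ell_0=n^\gamma\max\{1,m\}$. Then the probability that there is a rival at distance $\ell_0$ or more is at most $4\cdot2^{-\ell_0}+\zeta$.
\end{lemma}

\begin{IEEEproof}
As $s=\Theta(\ln n)$, we can choose a constant $b>0$ so small that $g=b\ln n$ satisfies $g\le s$ and $(\ee s/g)^g\le n^{\gamma/2}$. Let $\eta=\frac12\ee^{-3/b}$.

\emph{Distances $\ell_0\le\ell\le\eta k$.} Chernoff's bound gives $\PP(J_A\le g\ell)\le\ee^{-s\ell}(\ee s/g)^{g\ell}$. So the probability that some $A$ of size $\ell$ has $J_A\le g\ell$ is at most $(\ee mn^{\gamma/2}/\ell)^\ell\le2^{-\ell}$. By \eqref{rival}, the expected number of rivals with $J_A>g\ell$ is at most $n^{2\ell}(2\eta)^{g\ell}=n^{-\ell}$. Summing over $\ell$ gives at most $4\cdot2^{-\ell_0}$.

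\emph{Distances $\ell>\eta k$.} Write $\alpha=\ell/k$ and $\beta=1-\alpha$. For a small constant $\tau>0$, chosen below, put
\[ t_\beta=\tau\beta k\ln n+k/\ln n. \]
Treating $\beta\ge1/\ln^2n$ and $\beta<1/\ln^2n$ separately shows that, uniformly in $\beta$,
\begin{equation}\label{entropy}
 \ln\binom k\ell\le\beta k\ln(\ee/\beta)=o(t_\beta),
\end{equation}
where the middle term is read as $0$ at $\beta=0$.

Let $V_A$ count the tests that meet $\K\setminus A$. It is binomial with mean $T(1-\pi^\beta)=O(t_\beta)$. By Bernstein's inequality, it exceeds its mean by more than $t_\beta$ with probability at most $\exp(-\Omega(t_\beta))$. By \eqref{entropy}, we may take a union bound over all $A$ of all sizes. So, except with probability $\zeta$, \eqref{Mtyp} holds and every $A$ satisfies
\[ U_A=T-M-V_A\ge T(\pi^\beta-\pi)-2t_\beta. \]
Condition on defective rows with these properties. Since $q^\ell=\pi^\alpha$ and $\alpha>\eta$, the logarithm of the left side of \eqref{rival} is at most $-TI(\alpha)+Dt_\beta$. Here $D$ depends only on $\eta$, and
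\[ I(\alpha)=\alpha\phi(\pi)+(\pi^{1-\alpha}-\pi)\ln\frac1{1-\pi^\alpha}
 =\alpha\phi(\pi)+\pi\sum_{i\ge1}\frac{1-\pi^{i\alpha}}{i(i+1)}. \]
The second form comes from expanding the logarithm. We have $I(0)=0$ and $I(1)=H(\pi)$. Every term of the series is concave in $\alpha$, and the term $\pi(1-\pi^\alpha)/2$ has second derivative at most $-\phi(\pi)^2/2\le-1/20$. Hence
\[ I(\alpha)\ge\alpha H(\pi)+\alpha\beta/40. \]

Using \eqref{entropy} and $\alpha\ln(1/\alpha)\le\beta$, the logarithm of the number of pairs $(A,B)$ is at most
\[ \ln\binom k\ell+\alpha k\ln\frac{\ee n}{\alpha k}\le\alpha L+o(k)+o(t_\beta). \]
So the conditional expected number of rivals at distance $\ell$ has logarithm at most
\[ -\eta ck-\eta\beta T/40+(D+1)t_\beta+o(k). \]
Choose $\tau$ so that $(D+1)\tau k\ln n\le\eta T/40$. The last display is then at most $-\eta ck+o(k)$, uniformly in $\ell$. Summing over $\ell$ completes the proof.
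\end{IEEEproof}

\subsection{Nearby rivals and achievability}\label{nearby}

Defectives with few private tests inflate the expected number of nearby rivals. We therefore keep track of $J_A$.

\begin{lemma}\label{nearlem}
Let $1\le\ell\le1/(sp)$ and $a\ge0$. The expected number of rivals at distance $\ell$ with $J_A\ge a$ is at most
\[ \left(\frac{\ee^4kn\ee^{-2s}}{\ell^2}\right)^{\ell}(\ell sp)^a. \]
\end{lemma}

\begin{IEEEproof}
If $J_A\ge a$, then $(\ell p)^{J_A}\le(\ell sp)^as^{-J_A}$. Each test is, independently, negative with probability $\pi$ and private to a member of $A$ with probability $\ell r$, and these two events are disjoint. Therefore
\[ \EE\big(q^{\ell M}s^{-J_A}\big)=\big(1-\pi(1-q^\ell)-\ell r(1-1/s)\big)^T\le\exp\big(-T\pi(1-q^\ell)-\ell s+\ell\big). \]
Since $1-q^\ell\ge\ell pq^{\ell-1}$, we have $T\pi(1-q^\ell)\ge\ell sq^\ell\ge\ell s(1-\ell p)\ge\ell s-\ell$. Now apply \eqref{rival} to each of the at most $(\ee^2kn/\ell^2)^\ell$ pairs $(A,B)$.
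\end{IEEEproof}

We combine Lemmas \ref{farlem} and \ref{nearlem} as follows. If $TH(\pi)\ge L+\Omega(k)$ and $m=O(1)$, then for every fixed integer $g\ge0$,
\begin{equation}\label{combined}
 \PP(Z>1)\le\PP(\Jmin<g)+n^{1+o(1)}k^{1-g}\ee^{-2s}.
\end{equation}
Indeed, fix $\gamma\in(0,\theta)$, so that $\ell_0=\Theta(n^\gamma)$ is less than $1/(sp)$. If $\Jmin\ge g$, every rival has $J_A\ge g\ell$. For $\ell<\ell_0$, the expected number of rivals at distance $\ell$ with $J_A\ge g\ell$ is at most $x^\ell$, where
\[ x=\ee^4kn\ee^{-2s}(\ell_0sp)^g=n^{1+g\gamma+o(1)}k^{1-g}\ee^{-2s}. \]
So such a rival exists with probability at most $\min\{1,\sum_{\ell\ge1}x^\ell\}\le2x$. The bound in Lemma \ref{farlem} is smaller than every power of $n$, and hence is $o(x)$. Since $\gamma$ can be arbitrarily small, \eqref{combined} follows. Because $m=O(1)$, the last term of \eqref{combined} tends to $0$ whenever $(g+1)\theta>1$.

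\begin{lemma}\label{achlem}
Let $\theta\ne1/2$ and $\delta>0$. There are Bernoulli designs with at most $F(u)+\delta k+1$ tests whose success probability has lower limit greater than $\ee^{-\lambda}$.
\end{lemma}

\begin{IEEEproof}
First let $\theta>1/3$. Then $u=v_j$, where $(j+2)\theta>1$. Take $T=\lceil F(u)+\delta k\rceil$, and $\pi$ as in \eqref{above}. By \eqref{sest}, $s\ge v_j+c-o(1)$, so $m=O(1)$. Now \eqref{combined} with $g=j+1$, Lemma \ref{coupon} and \eqref{gumbel} give
\[ \PP(Z=1)\ge\PP(\Jmin>j)-o(1)\ge\exp(-\lambda\ee^{-c})-o(1). \]

Next let $\theta\le1/3$. Take $T=\lceil L/\ln2+\delta k\rceil$, which is allowed because $F(u)\ge L/\ln2$, and take $\pi=\frac12-(\ln n)^{-2/3}$. Since $H'(1/2)=0$, we have $H(\pi)=\ln2-O((\ln n)^{-4/3})$, and so $TH(\pi)\ge L+\delta k\ln2-o(k)$. Since $\phi(1/2)=\frac12\ln2$ and $\phi'(1/2)<0$, we also have
\[ s\ge\frac L{2k}+\Omega\big((\ln n)^{1/3}\big)\ge\ln k+\Omega\big((\ln n)^{1/3}\big), \]
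where we used $L/k\ge\ln(n/k)\ge2\ln k-O(1)$. Thus $kf_{g-1}(s-o(1))\to0$ for every fixed $g\ge1$. Taking $g>1/\theta$, Lemma \ref{coupon} and \eqref{combined} give $\PP(Z=1)\to1$.
\end{IEEEproof}

\subsection{The case $\theta=1/2$}\label{half}

Here $L\simeq ku$ and $\ee H(1/\ee)>1$, so $F(u)=\ee ku$ for large $n$. Many defectives now have a single private test, but only a few of them can be exchanged for an intruder.

\begin{lemma}\label{halflem}
Let $\theta=1/2$ and $T=\lfloor\ee k(u+x)\rfloor$ for a constant $x$. Then the success probability of the best Bernoulli design tends to $\exp(-\lambda\ee^{-2x})$.
\end{lemma}

\begin{IEEEproof}
We first show that the success probability has this limit for any Bernoulli design with
\begin{equation}\label{critical}
 \pi\to1/\ee\qquad\text{and}\qquad s=u+x+o(1).
\end{equation}
For such a design, $kp\to1$ and $TH(\pi)\ge(1+\Omega(1))L$. By \eqref{udef},
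\[ ns\ee^{-2s}\to\mu:=2\lambda\ee^{-2x},\qquad m=\Theta(s^{-1/2}),\qquad np\ee^{-s}=\Theta(s^{-1/2}). \]
Let $W=\{i\in\K:J_i=1\}$. Each of the following holds with probability $1-o(1)$.
\begin{enumerate}
\item $\Jmin\ge1$. This is because $k(1-r)^T\le m\to0$.
\item $|W|\simeq ms$. We have $\PP(J_i=1)=Tr(1-r)^{T-1}\simeq s\ee^{-s}$ and, for $i\ne i'$,
\[ \PP(J_i=J_{i'}=1)=T(T-1)r^2(1-2r)^{T-2}\simeq s^2\ee^{-2s}. \]
Since $ms\to\infty$, Chebyshev's inequality applies.
\item No test contains two members of $W$. Such a test is private to neither member, so a union bound over tests and pairs gives probability at most $Tk^2p^2\cdot T^2r^2(1-2r)^{T-3}=O(s^2/k)$.
\item Every rival has $A\subseteq W$. Lemma \ref{farlem} with $\gamma=1/4$ excludes distances $\ell\ge n^{1/4}$. By Lemma \ref{nearlem}, the expected number of closer rivals with $J_A\ge\ell+1$ is at most $\sum_{\ell\ge1}\ell sp\,(O(1)/\ell)^\ell=O(sp)\to0$. Together with item 1, this forces $J_i=1$ for every $i\in A$.
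\end{enumerate}

Call $(i,b)$ a \emph{link} if $i\in W$ and $b$ is an intruder in the private test of $i$. Condition on defective rows satisfying \eqref{Mtyp} and item 2. The number $Y$ of intruders that belong to a link is $\Bin(n-k,\,q^M(1-q^{|W|}))$. Its mean is asymptotic to $n\ee^{-s}\cdot msp\to\mu$, so $Y$ converges in distribution to $\Po(\mu)$. The expected number of pairs of links that share an item is at most
\[ nq^M|W|^2p^2+|W|(nq^Mp)^2=o(1). \]
So, with probability $1-o(1)$, there are exactly $Y$ links and they are disjoint.

On these events, item 3 shows that exchanging the two items in each of any collection of links gives a satisfying set. Conversely, take any rival. By item 4, $A\subseteq W$, and the intruders in $B$ must cover the private test of every $i\in A$. So each $i\in A$ is linked to a member of $B$. As the links are disjoint and $|A|=|B|$, the rival comes from a collection of links. Hence $Z=2^Y$ with probability $1-o(1)$, and $\EE(1/Z)\to\ee^{-\mu/2}$, as claimed.

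For the given $T$, the choice $\pi=1/\ee$ satisfies \eqref{critical}. It remains to show that no sequence $p=p(n)$ does better. Put $y=(k-1)p$, so that $s\le Ty\ee^{-y}/(k-1)$. Pass to a subsequence on which $y$ converges in $[0,\infty]$. If the limit is not $1$, then $s\le(1-\Omega(1))\ln k$, and Lemma \ref{coupon} and part 2 of Lemma \ref{count}, both with $j=0$, show that the success probability tends to $0$. If the limit is $1$, then $\pi\to1/\ee$ and $s\le u+x+o(1)$. In that case we add tests until \eqref{critical} holds, which cannot decrease the success probability.
\end{IEEEproof}

This completes the proof of Theorem \ref{main}.

\subsection{Exponents}\label{expproof}

\begin{IEEEproof}[Proof of Theorem \ref{exponents}]
\emph{Achievability.} The maximum in \eqref{sigma} is attained at some $\ee^{-\nu}\in[1/\ee,1/2)$. Moving slightly towards $1/2$, we obtain a fixed $\pi$ with $h(\pi)>R$ and $s\simeq\sigma'\ln n$, where $\sigma'\le\sigma$ is as close to $\sigma$ as we wish. Then $TH(\pi)\ge(1+\Omega(1))L$. Also, for every fixed $g\ge1$,
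\begin{equation}\label{poly}
 kf_{g-1}(T^-r)=n^{\theta-\sigma'+o(1)}.
\end{equation}

Let $R<C(\theta)$, and take $\sigma'>\theta$. With $g=0$, \eqref{combined} bounds the error probability by $n^{1+\theta-2\sigma'+o(1)}$. With $g>1/\theta$, it gives the bound $n^{\theta-\sigma'+o(1)}$, by Lemma \ref{coupon} and \eqref{poly}.

Let $R>C(\theta)$, so that $\sigma'<\theta$. Apply Lemma \ref{farlem} with $\gamma=\sigma'/2$, for which $\ell_0=n^{\theta-\sigma'/2+o(1)}$. Fix an integer $g>6/\sigma'$, so that $(\ell_0p)^g\le n^{-3}$. Given any defective rows with $\Jmin\ge g$, \eqref{rival} bounds the expected number of rivals at distance less than $\ell_0$ by $\sum_{\ell\ge1}n^{2\ell}n^{-3\ell}\le1/2$. By Lemma \ref{coupon} and \eqref{poly},
\[ \PP(Z=1)\ge\tfrac12\PP(\Jmin\ge g)-4\cdot2^{-\ell_0}-\zeta\ge\exp\big(-n^{\theta-\sigma'+o(1)}\big). \]
In both cases, let $\sigma'\to\sigma$.

\emph{Converse.} Take any $p=p(n)$, and pass to a subsequence on which $\pi\to\pi_0$. If $h(\pi_0)<R$, then \eqref{Mtyp} and part 1 of Lemma \ref{count} bound the success probability by $\zeta$, which suffices for both claims. Otherwise $\pi_0\in(0,1)$ and $s\le(\sigma+o(1))\ln n$. By adding tests we may assume $s\simeq\sigma\ln n$. We still have $T=\Theta(k\ln n)$, so \eqref{sest} applies.

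Let $R<C(\theta)$. Then $m=n^{\theta-\sigma+o(1)}\to0$, and Bonferroni's inequality gives
\[ \PP(\Jmin=0)\ge k(1-r)^T-\tfrac12k^2(1-2r)^T\simeq m. \]
Given defective rows satisfying \eqref{Mtyp}, an intruder exists with probability $\Omega(\min\{1,n\ee^{-s}\})$. If $\Jmin=0$ and there is an intruder, then $Z\ge2$. So the error probability is $\Omega(m\min\{1,n\ee^{-s}\})$, as required.

Let $R>C(\theta)$. Let $\K_0$ consist of the first $\lceil k/\ln n\rceil$ defectives, and let $M_0$ count the tests that miss $\K\setminus\K_0$. Except with probability $\zeta$, we have $M_0\simeq T\pi$, and hence $q^{M_0}=n^{-\sigma+o(1)}$. Given the rows of $\K\setminus\K_0$, the number of items of $\K_0$ that avoid all $M_0$ tests is $\Bin(|\K_0|,q^{M_0})$. Its mean is at least $2a$, for a deterministic integer $a=n^{\theta-\sigma+o(1)}$. By Chernoff's bound, there are at least $a$ such items except with probability $\ee^{-a/4}$. Deleting $a$ of them from $\K$ leaves a satisfying set. By part 3 of Lemma \ref{count}, the success probability is at most
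\[ \zeta+\ee^{-a/4}+\big(k/(n-k)\big)^a\le\exp\big(-n^{\theta-\sigma+o(1)}\big). \]
\end{IEEEproof}

\section{Corollaries and open problems}\label{corrs}

We first measure the distance between $F(u)$ and the first-order threshold $T^*$. Set $\kappa(\theta)=0$ for $\theta\le1/3$ and $\kappa(\theta)=\ee$ for $\theta\ge\theta^*$. For $1/3<\theta<\theta^*$, let $\pi\in(1/\ee,1/2)$ solve $\phi(\pi)/H(\pi)=\theta/(1-\theta)$, and set
\begin{equation}\label{kappa}
 \kappa(\theta)=\frac{H'(\pi)}{\phi(\pi)H'(\pi)-\phi'(\pi)H(\pi)}>0.
\end{equation}

\begin{corollary}\label{expand}
For all $\theta\in(0,1)$ and $\epsilon\in(0,1)$,
\[ \TB(\epsilon)=T^*+\kappa(\theta)\,k\,(u-\ln k)+o(k). \]
In particular, let $j=1$ if $1/3<\theta<1/2$ and $j=0$ if $\theta>1/2$. With $T=\lfloor T^*+\kappa(\theta)k(j\ln\ln k+x)\rfloor$ tests, the best success probability tends to $\exp(-\ee^{-x})$, whether taken over Bernoulli designs or over all i.i.d.\ designs.
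\end{corollary}

\begin{IEEEproof}
Write $F(v)=L\,\Phi(kv/L)$, where $\Phi(z)=\min_\pi\max\{z/\phi(\pi),1/H(\pi)\}$. On $[1/\ee,1/2]$ we have $\phi'\le0\le H'$, and these derivatives do not vanish together. So $\phi/H$ has strictly negative derivative there, and falls from $z^*=\theta^*/(1-\theta^*)$ to $1/2$. It follows that $\Phi(z)=1/\ln2$ for $z\le1/2$, and $\Phi(z)=\ee z$ for $z\ge z^*$. In between, $\Phi(z)=1/H(\pi)$, where $\phi(\pi)/H(\pi)=z$.

On the middle interval, $\Phi'$ is the expression in \eqref{kappa}, with end values $0$ and $\ee$. Hence $\Phi'$ is Lipschitz, and $\Phi'(\theta/(1-\theta))=\kappa(\theta)$. Now $(k\ln k)/L=\theta/(1-\theta)+O(1/\ln n)$ and $u-\ln k=O(\ln\ln n)$, so
\[ F(u)-F(\ln k)=\kappa(\theta)k(u-\ln k)+O\big(k(\ln\ln n)^2/\ln n\big). \]
Theorem \ref{main} gives the first claim. The second follows by taking $\lambda$ slightly above and slightly below $\ee^{-x}$, since the best success probability is monotone in $T$.
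\end{IEEEproof}

For $\theta\le1/3$, our results show that the transition takes $o(k)$ tests, but do not give its width or shape.

\begin{corollary}
For every $\theta\in(0,1)$, the capacity of i.i.d.\ designs is $C(\theta)$, and at any higher fixed rate the error probability tends to $1$. For $\theta>1/3$, this capacity is strictly less than that of general nonadaptive designs.
\end{corollary}

\begin{IEEEproof}
Theorem \ref{main} gives $\TI(\epsilon)\simeq T^*$ for every $\epsilon\in(0,1)$. By \cite[Theorem 1.1]{cghl1}, nonadaptive designs achieve every rate below $\min\{1,\frac{1-\theta}\theta\ln2\}$, and this exceeds $C(\theta)$ when $\theta>1/3$.
\end{IEEEproof}

Chan, Che, Jaggi and Saligrama \cite{chan} analysed pools made from a fixed number of random draws, and their guarantee did not improve on the one for Bernoulli pools. The corollary shows that no choice of pool distribution and algorithm can raise the capacity. At the single value $\theta=1/2$, we do not know whether some i.i.d.\ design saves more than $o(k)$ tests. Our bounds limit the saving to $O(k\ln\ln k)$.

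Last, we consider two algorithms from \cite{abj}, neither of which needs to know $k$. The SSS algorithm returns a smallest satisfying set, and we break ties uniformly at random. The DD algorithm discards every item that is in a negative test, and returns those remaining items that are the only remaining item in some test. Aldridge \cite{ald} identified them as rate-optimal for all $\theta$ and for $\theta\ge1/2$ respectively.

\begin{corollary}
With a suitable Bernoulli design, SSS attains error probability at most $\epsilon$ with $\TB(\epsilon)+o(k)$ tests for every $\theta\in(0,1)$. The same is true of DD for $\theta>1/2$.
\end{corollary}

\begin{IEEEproof}
Use the designs from Lemmas \ref{achlem} and \ref{halflem}. They have $s\simeq\frac12\ln(n/k)$ for $\theta\le1/3$. For $\theta>1/3$ they have $s=u+O(1)$, since the description of $\Phi$ above shows that $ku/\phi(\pi)=F(u)$ at the minimising $\pi$. In either case, \eqref{sest} shows that the number $G$ of intruders tends to infinity in probability.

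As observed in \cite{ald}, a satisfying set remains satisfying when we add any of the $k+G$ items that are in no negative test. So if some satisfying set has fewer than $k$ items, then one has exactly $k-1$ items, and $Z\ge G+1$. Otherwise SSS is correct with probability $1/Z$. Its success probability is therefore at least $\EE(1/Z)-\EE(1/(G+1))=\EE(1/Z)-o(1)$.

Now let $\theta>1/2$, so that $m=\Theta(1)$. With probability $1-o(1)$ we have $G\le(n/k)\ln n$, and then $Gp\le z:=2n\ln n/k^2=n^{-\Omega(1)}$. Given the defective rows and such a set of intruders, each private test contains an intruder independently with probability at most $z$. The probability that this happens to all the private tests of some $i$ with $J_i\ge1$ is thus at most
\[ o(1)+k\,\EE\big(J_iz^{J_i}\big)=o(1)+ksz(1-r+rz)^{T-1}=o(1). \]
So DD succeeds with probability at least $\PP(\Jmin\ge1)-o(1)$, which is the bound used in Lemma \ref{achlem}.
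\end{IEEEproof}

It would be interesting to refine the noisy Bernoulli threshold of \cite{chen} in the same way. Lemma \ref{count} uses the fact that the outcomes are determined by the pools and the defective set, so a different argument would be needed.

\end{document}
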